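\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RD}{\mathcal{R}_{\mathcal{D}}}
\newcommand{\VN}{\mathcal{V}_N}
\newcommand{\VD}{\mathcal{V}_{\mathcal{D}}}

\title{A Short Proof of Universal Approximation on Compact Sets\\ by Taylor Lyapunov Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the approximation of Lyapunov functions by Taylor Lyapunov networks, which add cubic monomials with neural coefficients to a quadratic form. Barreau and Bastianello showed that a sufficiently regular Lyapunov function on a compact domain is a uniform limit of such networks that are themselves Lyapunov functions on the domain. Their proof expands the target at the equilibrium and controls the remainder. We give a shorter proof with no expansion of the target. Composition with one scalar function makes the target vanish near the equilibrium, and a small quadratic form restores the strict inequalities. The cubic factorization is then a single division. The argument needs only a continuous target and a Lipschitz vector field with a Hurwitz linearization, so it applies to maximal Lyapunov functions without any regularity theory for Zubov's equation.
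\end{abstract}

\section{Introduction}

A Lyapunov function certifies a region of attraction through strict inequalities, and a neural surrogate is a certificate only if it satisfies them too. \citet{bb} introduced Taylor Lyapunov networks for this purpose. Their main result, Theorem~5 in that paper, says that these networks approximate a Lyapunov function uniformly on a compact domain while remaining Lyapunov functions on that domain.

Two difficulties separate this statement from ordinary universal approximation. First, the Lyapunov inequalities have no margin at the equilibrium. The original proof meets this by reproducing the target to second order there, which is the source of most of its length. Second, maximal Lyapunov functions need not be differentiable on the whole domain, while the approximation must have a negative orbital derivative.

Our starting point is that the theorem asks only for uniform closeness. Near the equilibrium the target is uniformly close to zero, so its shape there can be discarded.

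\subsection{Related works}

\textit{Taylor Lyapunov networks.}
The only earlier proof of the theorem that we know is that of \citet{bb}. It studies the Hessian of the target (their Lemma~2), glues an integral Taylor remainder to a factorization valid away from the origin (Lemma~3), approximates the factors (Proposition~4), and finds a ball on which all sufficiently accurate approximations are valid (Lemma~4 and the appendix). The application to Zubov's equation also uses a regularity result (Theorem~4). We keep two of their devices: adding a small quadratic Lyapunov function, and dividing by a sum of even monomials away from the origin.

\textit{Strict inequalities at the equilibrium.}
Measuring errors relative to $\|x\|^2$ is the method of \citet{peet} for polynomial Lyapunov functions, again through a Taylor expansion. The idea closest to ours is that of \citet{liu}. He integrates a specially designed cost along trajectories to build a $C^1$ maximal Lyapunov function that equals a given local one near the origin, so that the neural correction vanishes there. His theorem concerns that particular target and a multiplicative architecture. \citet{jongeneel} likewise approximates a suitably chosen target, using invertible networks. We obtain a vanishing correction for an arbitrary target, with no converse construction. Reparametrizing a Lyapunov function to flatten it at its zero set is classical \citep{lsw}, as is uniting a local and a global Lyapunov function \citep{ap}.

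\textit{Smoothing.}
The smoothing of continuous Lyapunov functions is treated in general by \citet{wilson} and \citet{fp}. Lemma~\ref{lem:smooth} is an elementary statement of this type, for which we claim no novelty. We prove it directly, by the standard device of averaging along a flow.

\subsection{Contributions}

We prove Theorem~5 of \citet{bb} from one construction and two short lemmas. The Taylor expansion, the Hessian analysis, the gluing, and the uniform ball are all avoided. We also drop two hypotheses, namely that the target is $C^4$ and the vector field is $C^2$ near the origin. In fact, the target need not be differentiable anywhere, so the application to Zubov's equation is immediate. Beyond textbook analysis, we use only the $C^1$ density of ordinary neural networks, on which the original proof also relies.

\subsection{Organization and notation}

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the setting. Sections~\ref{sec:smooth} and~\ref{sec:approx} contain the proof, and Section~\ref{sec:conclusion} closes the paper. The appendix treats Zubov's equation and is not used for the main theorem.

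We write $\|\cdot\|$ for the Euclidean norm, $\D^\circ$ and $\partial\D$ for the interior and boundary of $\D$, and $L_fV=\nabla V\cdot f$. A function is positive definite if it is zero at the origin and positive elsewhere. Sets such as $\{V\le a\}$ are subsets of the domain $\D$ defined below.

\section{Preliminaries}
\label{sec:prelim}

Let $f:\R^n\to\R^n$ be $L$-Lipschitz, and let $\pi(x,t)$ be the flow of
\begin{equation}
\label{eq:system}
\dot x=f(x).
\end{equation}

\begin{assumption}
\label{ass:hurwitz}
There is a Hurwitz matrix $A$ with $f(x)=Ax+o(\|x\|)$ as $x\to0$.
\end{assumption}

This assumption is in force throughout. Let $Q\succ0$ solve $A^\top Q+QA=-2I$, and put $q(x)=x^\top Qx$. Then $L_fq=-2\|x\|^2+o(\|x\|^2)$, so
\begin{equation}
\label{eq:q}
L_fq\le-\|x\|^2\quad\text{near the origin.}
\end{equation}

Fix a nonpolynomial activation $\psi\in C^1(\R)$ and any positive number of hidden layers. A \emph{network} is a multilayer perceptron with this activation and depth and an affine output layer. We use the first-order case of \citet[Theorem~4.1]{pinkus}.

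\begin{theorem}
\label{thm:density}
For $G\in C^1(\R^n)$, a compact set $C$, and $\delta>0$, some finite linear combination $\hat G$ of functions $\psi(w\cdot x+b)$ satisfies $|\hat G-G|\le\delta$ and $\|\nabla\hat G-\nabla G\|\le\delta$ on $C$.
\end{theorem}

\begin{remark}
\label{rem:depth}
The same holds for networks with several outputs, the prescribed depth, and any sufficiently large width. For several outputs, place the sums side by side. To add a layer, choose $b$ with $\psi'(b)\ne0$ and precompose coordinatewise with $y\mapsto(\psi(b+sy)-\psi(b))/(s\psi'(b))$, which tends to the identity in $C^1$ on compact sets as $s\to0$. To widen a layer, add neurons with zero weights.
\end{remark}

\section{Problem statement}
\label{sec:problem}

\subsection{The computational domain}

As in \citet{bb}, let $\D=\{x\in\R^n\mid\|x\|_p\le1\}$ with $1<p<\infty$, let $\vec n$ be its outward normal, and define the exit set
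\[
\Gamma=\{x\in\partial\D\mid f(x)\cdot\vec n(x)\ge0\}.
\]
On $\partial\D$, the derivative of $\|x\|_p^p$ along \eqref{eq:system} has the sign of $f\cdot\vec n$. Hence:
\begin{itemize}
\item[(B)] A trajectory starting in $\D\setminus\Gamma$ lies in $\D^\circ$ for small $t>0$. If it later reaches $\partial\D$, it first does so at a point of $\Gamma$.
\end{itemize}
The maximal region of attraction in $\D$, written $\RD^*$, consists of the points of $\D^\circ$ whose trajectories stay in $\D^\circ$ and tend to $0$. For $V:\D\to\R$, put $\RD(V)=\D^\circ\cap\{V<1\}$.

When needed, a function on $\D$ is extended to $\R^n$ by composing it with the Lipschitz retraction $x\mapsto x/\max(1,\|x\|_p)$. The extension of a continuous function is bounded and uniformly continuous.

\subsection{Problem formulation}

\begin{definition}
\label{def:target}
Let $V:\D\to\R$ be continuous and positive definite, with $V\ge1$ on $\Gamma$.
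\begin{enumerate}
\item[i)] $V$ is a \textbf{Lyapunov function on $\D$}, written $V\in\VD$, if it is the restriction of a $C^1$ function on $\R^n$ and $L_fV<0$ on $\{0<V<1\}$.
\item[ii)] $V$ is a \textbf{target} if it decreases strictly along every arc of a trajectory contained in $\RD(V)\setminus\{0\}$. A target is \textbf{maximal} if $\RD(V)=\RD^*$.
\end{enumerate}
\end{definition}

The functions approximated by \citet[Definition~4 and Assumption~2]{bb} are targets. Indeed, they are continuous, positive definite, at least $1$ on $\Gamma$, and $C^1$ with $L_fV<0$ on $\RD(V)\setminus\{0\}$.

\begin{definition}[\citealp{bb}]
The class $\VN$ of \textbf{Taylor Lyapunov networks} consists of the functions
\[
\hat V(x)=\tfrac12x^\top Px+\sum_{i_1+\dots+i_n=3}\hat R_i(x)\,x_1^{i_1}\cdots x_n^{i_n},
\]
where $P\succ0$, $A^\top P+PA\prec0$, and the $\hat R_i$ are the outputs of a network with $N$ neurons per hidden layer. We call the sum a \textbf{neural remainder}.
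\end{definition}

\begin{problem}
\label{prob:main}
Approximate a given target uniformly on $\D$ by elements of $\bigcup_N\VN\cap\VD$.
\end{problem}

\section{Smoothing on the computational domain}
\label{sec:smooth}

The first lemma replaces a target by a $C^1$ function, with no derivative condition near the origin. It is needed only for nonsmooth targets: if $V\in\VD$, take $S=V$.

\begin{lemma}
\label{lem:smooth}
For every target $V$ and $a>0$, there is $S\in C^1(\R^n)$ with $|S-V|<a$ on $\D$ and $L_fS<0$ on $K=\{a\le V\le1-a\}$.
\end{lemma}

\begin{proof}
\textit{Decrease from $K$:}
Let $x\in K$. Since $x\notin\Gamma$, (B) gives a maximal interval $(0,T)$, with $0<T\le\infty$, on which $\pi(x,t)\in\RD(V)$. This trajectory never reaches the origin, so $V$ decreases strictly along it. If $T$ were finite, $y=\pi(x,T)$ would satisfy $V(y)<1$ and lie outside the open set $\RD(V)$. Then $y\in\partial\D$, so $y\in\Gamma$ by (B), a contradiction. Thus $V(\pi(x,t))<V(x)$ for all $t>0$.

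\textit{Averaging:}
Extend $V$ to $\R^n$, and write $\pi_g$ for the flow of a field $g$. By uniform continuity and compactness, we can fix a small $h>0$, and then $\gamma>0$, so that $(v,g)=(V,f)$ satisfies
\begin{equation}
\label{eq:open}
|v(\pi_g(x,t))-V(x)|<a\ \text{ on }\D\times[0,h],
\qquad
\frac{v(\pi_g(x,h))-v(x)}{h}<-\gamma\ \text{ on }K.
\end{equation}
These are strict inequalities on compact sets, so they persist when $v$ is a close mollification of $V$. Fix such a $v$; its gradient is bounded. Now let $g$ be a mollification of $f$. It is smooth and $L$-Lipschitz, and $\sigma=\sup\|g-f\|$ is as small as we wish. For $t\in[0,h]$, Gr\"onwall's inequality shows that $\|\pi_g(x,t)-\pi(x,t)\|\le\sigma he^{Lh}$ and that $\pi_g(\cdot,t)$ is $e^{Lh}$-Lipschitz. In particular, \eqref{eq:open} still holds for small $\sigma$.

The smooth function
\[
S(x)=\frac1h\int_0^hv(\pi_g(x,t))\,dt
\]
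then satisfies $|S-V|<a$ on $\D$. Since $S(\pi_g(x,s))=\frac1h\int_s^{s+h}v(\pi_g(x,t))\,dt$, the derivative $L_gS$ is the difference quotient in \eqref{eq:open}. Therefore, on $K$,
\[
L_fS=L_gS+\nabla S\cdot(f-g)\le-\gamma+\sigma e^{Lh}\sup\|\nabla v\|,
\]
which is negative for small $\sigma$.
\end{proof}

\section{Universal approximation of Lyapunov functions}
\label{sec:approx}

\subsection{Remainders that vanish near the origin}

A function that vanishes near the origin is divisible by the cubic monomials in an explicit way.

\begin{lemma}
\label{lem:cubic}
Let $U\in C^1(\R^n)$ vanish near the origin, and let $\eta>0$. There is a neural remainder $\hat R$ such that
\[
|\hat R-U|\le\eta\|x\|^2\quad\text{and}\quad|L_f\hat R-L_fU|\le\eta\|x\|^2\quad\text{on }\D.
\]
\end{lemma}

\begin{proof}
The functions $G_k=x_kU/\sum_jx_j^4$, with $G_k(0)=0$, are $C^1$ on $\R^n$, and $U=\sum_kx_k^3G_k$. By Theorem~\ref{thm:density} and Remark~\ref{rem:depth}, some network has outputs $\hat G_k$ within $\delta$ of $G_k$ on $\D$, in value and in gradient. Put $\hat R=\sum_kx_k^3\hat G_k$, the outputs for the mixed monomials being zero. Since $|x_k|\le1$ on $\D$,
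\[
|\hat R-U|\le\delta\|x\|^2,
\qquad
\|\nabla\hat R-\nabla U\|\le\delta\sum_k\bigl(3x_k^2+|x_k|^3\bigr)\le4\delta\|x\|^2.
\]
As $f$ is bounded on $\D$, a small $\delta$ gives the claim.
\end{proof}

\subsection{Universal approximation theorem}

We can now solve Problem~\ref{prob:main}. The statement contains Theorem~5 of \citet{bb}.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:hurwitz} hold, let $V$ be a target, and let $\varepsilon>0$. For all sufficiently large $N$, there is $\hat V\in\VN\cap\VD$ such that
\[
\max_{\D}|V-\hat V|\le\varepsilon\qquad\text{and}\qquad\RD(\hat V)\subseteq\RD(V).
\]
\end{theorem}

\begin{proof}
Since $V$ is continuous and positive definite on the compact set $\D$, the sets $\{V\le3a\}$ shrink to the origin as $a\to0$. Fix $0<a\le\min(1,\varepsilon)/6$ such that \eqref{eq:q} holds on $\{V\le3a\}$, and take $S$ from Lemma~\ref{lem:smooth}.

\textit{Flattening:}
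Choose $\theta\in C^1(\R)$ with
\[
\theta(s)=0\ \text{ for }s\le2a,\qquad
\theta'(s)>0\ \text{ for }s>2a,\qquad
\theta(s)=s+3a\ \text{ for }s\ge3a.
\]
By monotonicity, $|\theta(s)-s|\le4a$ for $s\ge-a$. Put $U=\theta\circ S\ge0$. From $|S-V|<a$ and $L_fU=\theta'(S)L_fS$, we get $|U-V|\le5a$ on $\D$ and:
\begin{enumerate}
\item[i)] $U=0$ in a neighborhood of $\{V\le a\}$, because $S<2a$ on this set;
\item[ii)] $L_fU\le0$ on $\{V\le1-a\}$, by i) and Lemma~\ref{lem:smooth};
\item[iii)] $L_fU<0$ on $\{3a\le V\le1-a\}$, because $S>2a$ there;
\item[iv)] $U>1$ on $\{V>1-a\}$, because $S>1-2a\ge3a$ there.
\end{enumerate}

\textit{Adding the quadratic term:}
Fix $\beta>0$ so small that $2\beta q\le a$ on $\D$ and
\begin{equation}
\label{eq:margin}
L_f(\beta q+U)\le-\beta\|x\|^2\quad\text{on }\{V\le1-a\}.
\end{equation}
This is possible: on $\{V\le3a\}$, \eqref{eq:margin} holds for every $\beta>0$ by \eqref{eq:q} and ii), and on the compact set $\{3a\le V\le1-a\}$ it holds for small $\beta$ by iii).

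\textit{Passing to a network:}
Take $\hat R$ from Lemma~\ref{lem:cubic} with $\eta=\frac\beta2\min(1,\lambda_{\min}(Q))$, and set
\[
\hat V=\beta q+\hat R.
\]
Then $\hat V\in\VN$ for all large $N$, with $P=2\beta Q$, and
\[
U+\tfrac\beta2q\le\hat V\le U+a\ \text{ on }\D,
\qquad
L_f\hat V\le-\tfrac\beta2\|x\|^2\ \text{ on }\{V\le1-a\}.
\]
The bounds on $\hat V$ show that $|\hat V-V|\le6a\le\varepsilon$ and, as $\hat V(0)=0$, that $\hat V$ is positive definite. With iv), they give $\{\hat V\le1\}\subseteq\{V\le1-a\}$. This inclusion yields $\hat V>1$ on $\Gamma$, $L_f\hat V<0$ on $\{0<\hat V\le1\}$, and $\RD(\hat V)\subseteq\RD(V)$.
\end{proof}

\begin{remark}
The matrix $P$ is unrelated to the Hessian of $V$, and $\nabla\hat V$ is not claimed to approximate $\nabla V$. The original proof establishes such relations along the way, but they are not part of the statement of its Theorem~5.
\end{remark}

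We finish with Zubov's equation \citep{zubov,vv},
\begin{equation}
\label{eq:zubov}
\dot V(x)=-\omega(x)\bigl(1-V(x)\bigr),\qquad x\in\D^\circ,
\end{equation}
where $\omega$ is continuous and positive definite on $\D^\circ$. Here $\dot V(x)$ is the derivative of $V(\pi(x,t))$ at $t=0$, which equals $L_fV(x)$ wherever $V$ is differentiable. The next statement is the counterpart of Corollary~1 of \citet{bb}. A maximal target solving \eqref{eq:zubov} always exists, by Proposition~\ref{prop:zubov} in the appendix.

\begin{corollary}
Theorem~\ref{thm:main} applies to every continuous positive definite solution $V:\D\to\R$ of \eqref{eq:zubov} with $V\ge1$ on $\Gamma$. Moreover, if $V$ is any maximal target and $C\subset\RD^*$ is compact, then $\hat V$ can be chosen with $C\subseteq\RD(\hat V)\subseteq\RD^*$.
\end{corollary}

\begin{proof}
Such a solution has $\dot V<0$ on $\RD(V)\setminus\{0\}$, so it is a target. For the second claim, decrease $\varepsilon$ until $\varepsilon<1-\max_CV$.
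\end{proof}

\section{Conclusion and Perspectives}
\label{sec:conclusion}

Every target is uniformly close to a function $\beta q+\theta\circ S$ that is exactly quadratic near the origin. Its Lyapunov inequalities have a margin proportional to $\|x\|^2$, and a neural remainder can make its error an arbitrarily small multiple of $\|x\|^2$. These two facts account for the universality of Taylor Lyapunov networks.

Like the original argument, ours gives no bound on the width. Flattening may be costly in this respect, since $\beta$ can be very small. It would be useful to know whether matching the Hessian of a smooth target leads to provably smaller networks.

\appendix

\section{Existence of a maximal target}

For completeness, we reprove Lemma~1 and Theorem~3 of \citet{bb}; see \citet{ml} for a related construction. The formula for the solution and the uniqueness argument are those of Barreau and Bastianello. Fatou's lemma shortens the proof of continuity.

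\begin{proposition}
\label{prop:zubov}
Let $\phi:\D\to\R$ be continuous, positive definite, and $O(\|x\|^2)$. Let $d:\D\to[0,\infty)$ be Lipschitz with zero set $\Gamma$, for instance $d=\min(1,\operatorname{dist}(\cdot,\Gamma))$. For $\omega=\phi/d$, equation \eqref{eq:zubov} has exactly one solution $W$ that is continuous on $\D$ with $W(0)=0$ and $W=1$ on $\Gamma$. This solution is a maximal target.
\end{proposition}

\begin{proof}
Extend $\phi$ and $d$ to $\R^n$, so that $\omega:\R^n\to[0,\infty]$ is continuous. For $x\in\D$, put
\[
I(x)=\int_0^\infty\omega(\pi(x,t))\,dt\in[0,\infty],\qquad W(x)=1-e^{-I(x)}.
\]
Let $\Omega$ be the set of points of $\D$ whose forward trajectories avoid $\Gamma$ and tend to $0$. By (B), these trajectories stay in $\D$, and $\Omega\cap\D^\circ=\RD^*$.

\textit{Continuity:}
Let $x\in\D\setminus\Omega$. If its trajectory meets $\Gamma$ at time $T$, then $d(\pi(x,t))=O(|t-T|)$ and $\phi(\pi(x,T))>0$. Otherwise it stays in $\D$ and outside a ball around the origin, where $\omega$ has a positive lower bound. In both cases $I(x)=\infty$, and Fatou's lemma gives $I(y)\to\infty$ as $y\to x$.

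Now let $x\in\Omega$. The origin is exponentially stable by \eqref{eq:q}, so there are an open ball $B\ni0$ and $c,\lambda>0$ with $\omega(\pi(y,t))\le ce^{-\lambda t}$ for $y\in B$ and $t\ge0$. Choose $T$ with $\pi(x,T)\in B$. For $y$ near $x$, we have $\pi(y,T)\in B$, and $\omega(\pi(y,t))$ is uniformly bounded on $[0,T]$. By dominated convergence, $I$ is finite and continuous at $x$.

Thus $W$ is continuous, positive definite, and equal to $1$ on $\Gamma$, and $\RD(W)=\RD^*$.

\textit{Equation and uniqueness:}
Equation \eqref{eq:zubov} is linear along trajectories. It is equivalent to
\[
1-V(x)=\exp\Bigl(-\int_0^t\omega(\pi(x,s))\,ds\Bigr)\bigl(1-V(\pi(x,t))\bigr)
\]
on every arc contained in $\D^\circ$. The function $W$ satisfies this identity because $I(x)=\int_0^t\omega(\pi(x,s))\,ds+I(\pi(x,t))$. Hence it solves \eqref{eq:zubov} and is a maximal target.

Let $V$ be any solution as in the statement, let $x\in\D^\circ$, and let $t$ increase to the exit time from $\D^\circ$. If this time is finite, the right-hand side tends to $0=e^{-I(x)}$ by (B). If it is infinite, the limit is again $e^{-I(x)}$, since either $\pi(x,t)\to0$, or $I(x)=\infty$ and $V$ is bounded. So $V=W$ on $\D^\circ$, and on $\D$ by continuity.
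\end{proof}

\end{document}
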